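# Nonlinear Mean-Field Control with Expectation and Conditional Expectation: Existence and Nonexistence of Equilibrium Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-inconsistent mean-field control with linear dynamics, additive nondegenerate noise and a quadratic control cost. The state costs are nonlinear in the state, its expectation and its conditional expectation. If each is a quadratic form plus a function of Gevrey order two with bounded derivatives, we construct an equilibrium feedback on the whole Wasserstein space for short horizons. For sufficiently small, uniformly analytic perturbations of nonnegative quadratic costs, we construct one on any given horizon. It is unique among Gevrey feedbacks. Despite the noise, smoothness and convexity cannot replace the Gevrey condition. In a family of convex planar problems, a classical equilibrium, allowed to depend on the entire law, exists on some horizon if and only if the cost has Gevrey order two. For smooth costs in this family, short-horizon existence returns when either operator is replaced by the other.

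**Key words.** mean-field control, time-inconsistency, Wasserstein space, Gevrey class, Carleman estimate.

**AMS subject classifications.** 49N80, 93E20, 35R15, 35B60.

## 1. Introduction

Throughout, $W$ is an $n$-dimensional Brownian motion on a complete probability space. The filtration $\{\mathcal F_t\}$ is generated by $W$ and an independent atomless $\sigma$-field $\mathcal F_0$, and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. For $t\in[0,T)$ and $\xi\in L^2_{\mathcal F_t}$, the state obeys

$$dX_s=(AX_s+\tilde A\,\mathbb EX_s+Bu_s)\,ds+dW_s,\qquad X_t=\xi,\tag{1.1}$$

with constant matrices $A,\tilde A,B$. A square-integrable adapted control has cost

$$
\begin{aligned}
J(t,\xi;u)=\mathbb E\Big[&\int_t^T\Big(\tfrac12|u_s|^2+Q(X_s,\mathbb EX_s)+\bar Q(\mathbb E_tX_s,\mathbb EX_s)\Big)ds\\
&+G(X_T,\mathbb EX_T)+\bar G(\mathbb E_tX_T,\mathbb EX_T)\Big].
\end{aligned}\tag{1.2}
$$

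Since $\mathbb E_t$ moves with the initial time, a minimizer need not remain optimal later. In the spirit of Strotz [13], we pose the following problem.

**Problem (MF).** Find a feedback $u_s=\psi(s,X_s,\operatorname{Law}(X_s))$ that, from every initial pair, cannot be improved to first order by a deviation on a short time interval.

For quadratic costs, Yong treated $\mathbb E$ in [16] and $\mathbb E_t$ in [17]. Wang and Yong [14] combined the two operators and solved the equilibrium Riccati equations on every horizon. In their model only $\mathbb E_t$ causes time-inconsistency, and $\mathbb E$ adds one Riccati equation. We ask whether $\mathbb E$ remains this harmless for nonlinear costs.

Without $\mathbb E$, nondegenerate noise makes the equilibrium equations parabolic [2, 9, 15, 18]. For degenerate equations see [19]. For deterministic problems, Ekeland and Lazrak [5] announced a local existence theorem for analytic data, which they attribute to Ekeland and Nirenberg.

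In the mean-field existence results [1, 12], the law is frozen when an agent deviates. In Problem (MF) a deviation changes the law. Liang, Yu and Zhang [11] derived an equilibrium equation on the Wasserstein space for such problems under general discounting. They solved it in the linear-quadratic (LQ) case and in a class where an ansatz reduces it to a nonlocal PDE. We know of no earlier theorem that constructs classical equilibria without such a reduction.

Our results are the following.

**(i)** For quadratic costs plus Gevrey-2 functions with bounded derivatives, Problem (MF) has a unique Gevrey solution on short horizons. No convexity is required.

**(ii)** On any fixed horizon, the equilibrium for nonnegative quadratic costs persists under sufficiently small, uniformly analytic perturbations.

**(iii)** There is an LQ problem with arbitrarily small smooth perturbations that remain convex but have no classical equilibrium on any horizon. Within the family considered, Gevrey order two is necessary and sufficient for short-horizon existence.

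The noise smooths functions of the state, but it does not smooth functions of the law. The equilibrium system loses one measure derivative for every two time integrations. This is the balance known from weakly hyperbolic systems [10]. We handle it with the classical device of a time-dependent Gevrey radius, using negative norms for measure derivatives as in [4].

The difficulty in (iii) is that a feedback may use infinitely many features of the law that are absent from the cost. We rule this out near the terminal time by expanding the control in Hermite polynomials and proving a Carleman estimate that is uniform in the degree.

Section 2 states the results. Sections 3–5 contain the verification theorem, the construction and the nonexistence proof. Auxiliary proofs are in the Appendix.

## 2. The Main Results

Let $\mathcal P$ be the space of probability measures on $\mathbb R^n$ with finite second moment, with the metric $W_2$. We write $\bar\mu$ for the mean of $\mu$, $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$, $\nabla=\nabla_x$, and $\partial_\mu F(\mu)(v)$ for the Lions derivative. The arguments of $Q,G$ are $(x,y)$, and those of $\bar Q,\bar G$ are $(z,y)$.

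**(H1)** The functions $Q,\bar Q,G,\bar G$ are $C^2$ with bounded second derivatives, and $\bar Q_{zz},\bar G_{zz}\in C^1_b$.

**(H2)** Each of $Q,\bar Q,G,\bar G$ is a quadratic form plus a function $\Gamma$ such that, for some $C,L>0$,

$$\|D^j\Gamma\|_\infty\le CL^j(j!)^2,\qquad j\ge1.\tag{2.1}$$

**Definition 2.1.** A continuous function $\psi(t,x,\mu)$ is a *classical feedback* if $\nabla\psi,\nabla^2\psi,\partial_\mu\psi,\nabla\partial_\mu\psi$ are continuous, bounded, and Lipschitz in $(x,\mu,v)$ uniformly in $t$. Let $V(t,\xi)$ be the cost of following $\psi$ from $(t,\xi)$. We call $\psi$ an *equilibrium* if, for all $t<T$ and all $\xi,u\in L^2_{\mathcal F_t}$,

$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\big[J(t,\xi;u^\varepsilon)-V(t,\xi)\big]\ge0.$$

Here $u^\varepsilon$ equals $u$ on $[t,t+\varepsilon)$, and afterwards equals $\psi$ evaluated at the resulting state and its law.

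This is the notion of [14], imposed at every initial pair as in [11].

### 2.1. Existence and uniqueness

Put $|\varphi|_l=\max_{1\le i\le l}\|\nabla^i\varphi\|_\infty$. For $\nu$ in the linear span of $\mathcal P-\mathcal P$, let

$$\|\nu\|_{-l}=\sup\{\langle\nu,\varphi\rangle:|\varphi|_l\le1\},$$

and let $E$ be the completion of this span under $\|\cdot\|_{-3}$.

We call a continuous function $F(t,x,\mu)$ *$l$-smooth* if $|F(t,\cdot,\mu)|_l$ is bounded and $F$ has measure derivatives of every order in the following sense. For each $j\ge1$, $F^{(j)}(t,\cdot,\mu)$ is a symmetric $j$-linear map from $E$ to $W^{l,\infty}$, bounded uniformly in $(t,\mu)$. Moreover, with $F^{(0)}=F$,

$$\|F^{(j)}(\mu')-F^{(j)}(\mu)-F^{(j+1)}(\mu)[\mu'-\mu]\|\le C_j\|\mu'-\mu\|_E^2,\qquad j\ge0.$$

A *Gevrey feedback* is a 3-smooth $\psi$ with $\|\psi^{(j)}\|\le C^j(j!)^2$ for some $C$ and all $j\ge1$.

The map $v\mapsto\delta_v-\delta_0\in E$ has two bounded Lipschitz derivatives, and

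$$\partial_\mu F(\mu)(v)=F^{(1)}(\mu)[\nabla_v\delta_v].\tag{2.2}$$

Thus every 3-smooth feedback is classical. The required derivatives are jointly continuous because they are locally uniform limits of difference quotients.

**Theorem 2.2.** *Let (H2) hold. In each of the following cases there is exactly one Gevrey feedback that is an equilibrium on $[0,T]$.*

*(i) $T\le T_0$, where $T_0>0$ depends on the data.*

*(ii) $T$ is arbitrary, the quadratic forms are nonnegative, and the perturbations have the form $\delta\Gamma$. Here each $\Gamma$ satisfies (2.1) for every $L>0$ with some $C=C_L$, and $|\delta|\le\delta_0$, where $\delta_0>0$ depends on $T$ and the data.*

The condition on $\Gamma$ in (ii) holds if $\Gamma$ is uniformly analytic, meaning $\|D^j\Gamma\|_\infty\le C^jj!$ for $j\ge1$.

### 2.2. Nonexistence

Take $n=2$, $A=\tilde A=0$, a scalar control and $B=(1,0)^\top$. Consider

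$$
\begin{aligned}
J(t,\xi;u)=\mathbb E\Big[&\tfrac12\int_t^Tu_s^2\,ds+\tfrac12(\mathbb EX^1_T)^2+\tfrac12(\mathbb E_tX_T^2)^2\\
&+\delta\cos(3\,\mathbb E_tX^2_T+\mathbb EX^1_T)+\chi(\mathbb EX^1_T)\Big],
\end{aligned}\tag{2.3}
$$

where $X=(X^1,X^2)$, $0<\delta\le1/20$, $\chi\in C^2_c(\mathbb R)$ and $|\chi''|\le1/2$. The terminal cost is convex. Hence $J(t,\xi;\cdot)$ is uniformly convex, and the pre-committed problem has a unique solution on every horizon.

**Theorem 2.3.** *Problem (2.3) has a classical equilibrium for some $T>0$ if and only if $\chi$ satisfies (2.1) for some $C,L$.*

For example, let $\chi$ be any small nonzero multiple of $\exp(-(1-y^2)^{-1/2})\mathbf 1_{\{|y|<1\}}$. Then there is no classical equilibrium on any horizon, because (2.1) would force $\chi(1-r)=O(e^{-c/r})$ as $r\downarrow0$.

**Proposition 2.4.** *Suppose in addition that $\chi\in C_c^\infty$. If $\mathbb E_tX_T^2$ is replaced by $\mathbb EX_T^2$ in (2.3), a classical equilibrium exists on every horizon. If instead $\mathbb EX_T^1$ is replaced by $\mathbb E_tX_T^1$, one exists on short horizons.*

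Theorem 2.2 and Proposition 2.4 are proved in Section 4, and Theorem 2.3 in Section 5.

## 3. Verification Theorem

Let (H1) hold, let $\psi$ be classical, and put $b=Ax+\tilde A\bar\mu+B\psi$. Let $\mu_s$ be the closed-loop law started from $(t,\mu)$. Let $X^{t,x,\mu}$ solve $dX=b(s,X,\mu_s)ds+dW$ with $X_t=x$. For $t\le r\le T$ define

$$m^r(t,x,\mu)=\mathbb EX_r^{t,x,\mu},\qquad y^r(t,\mu)=\langle\mu,m^r(t,\cdot,\mu)\rangle.$$

Differentiation of the flow, as in [3], shows that $\nabla m^r,\nabla^2m^r,\partial_\mu m^r,\partial_\mu\nabla m^r$ are bounded and continuous. Set

$$
\Sigma[\Gamma,r]=\tfrac12\operatorname{tr}\big[\Gamma_{zz}(m^r,y^r)\nabla m^r(\nabla m^r)^\top\big],\qquad
\mathcal S(t,\mu)=\Big\langle\mu,\Sigma[\bar G,T]+\int_t^T\Sigma[\bar Q,r]\,dr\Big\rangle,
$$

$$\mathcal Q(\mu)=\langle\mu,(Q+\bar Q)(\cdot,\bar\mu)\rangle,\qquad\mathcal G(\mu)=\langle\mu,(G+\bar G)(\cdot,\bar\mu)\rangle.$$

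Then $\partial_\mu\mathcal S$ is bounded and continuous. Let $U$ be the unique continuous solution of linear growth of the linear Volterra equation

$$
U(t,x,\mu)=\mathbb E\Big[\partial_\mu\mathcal G(\mu_T)(X_T)+\int_t^T\big(A^\top U+\tilde A^\top\langle\mu_s,U\rangle+\partial_\mu(\mathcal Q-\mathcal S)\big)(s,X_s,\mu_s)\,ds\Big],\tag{3.1}
$$

where $X=X^{t,x,\mu}$.

**Proposition 3.1.** *The feedback $\psi$ is an equilibrium if and only if $\psi=-B^\top U$. In that case the $L^2$-gradient of $V$ is $DV(t,\xi)=U(t,\xi,\operatorname{Law}(\xi))$.*

*Proof.* Let $(X_s,u_s)$ be the closed-loop pair from $(t,\xi)$. The martingale $s\mapsto\mathbb E_sX_r=m^r(s,X_s,\mu_s)$ has differential $\nabla m^r\,dW$. Itô's formula and Fubini's theorem give

$$V(t,\xi)=\int_t^T\Big[\tfrac12\mathbb E|u_s|^2+\mathcal Q(\mu_s)-\mathcal S(s,\mu_s)\Big]ds+\mathcal G(\mu_T).$$

Perturb $\xi$ in a direction $\zeta\in L^2_{\mathcal F_t}$. The first variations $(\zeta_s,v_s)$ of $(X_s,u_s)$ satisfy $\dot\zeta_s=A\zeta_s+\tilde A\mathbb E\zeta_s+Bv_s$ and $\|v_s\|_2\le K\|\zeta\|_2$. Put $U_s=U(s,X_s,\mu_s)$ and $\Xi_s=u_s+B^\top U_s$. The product rule for $U_s\cdot\zeta_s$ yields

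$$\mathbb E[DV(t,\xi)\cdot\zeta]=\mathbb E\Big[U_t\cdot\zeta+\int_t^T\Xi_s\cdot v_s\,ds\Big].\tag{3.2}$$

At time $t+\varepsilon$, the state produced by $u^\varepsilon$ differs by $o(\varepsilon)$ in $L^2$ from the closed-loop state started at $(t,\xi+\varepsilon B(u-u_t))$. Therefore

$$J(t,\xi;u^\varepsilon)=V\big(t,\xi+\varepsilon B(u-u_t)\big)+\tfrac\varepsilon2\mathbb E\big[|u|^2-|u_t|^2\big]+o(\varepsilon).$$

So $\psi$ is an equilibrium exactly when $u_t=-B^\top DV(t,\xi)$ for all $(t,\xi)$. If $\Xi\equiv0$, this follows from (3.2).

Conversely, if it holds, then (3.2) at $(s,X_s)$ gives $\|\Xi_s\|_2\le K\int_s^T\|\Xi_r\|_2\,dr$, so $\Xi\equiv0$. Measures of full support are dense, so continuity gives $\psi=-B^\top U$ everywhere. ∎

## 4. Construction of Equilibrium Solutions

### 4.1. Gevrey norms

Work on an interval $I=[t_1-\theta,t_1]$, with parameters $\rho_1>0$ and $\Lambda\ge1$ such that $\Lambda\theta\le1$. Put

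$$\rho(t)=\rho_1e^{\Lambda(t_1-t)},\qquad\omega_j(t)=(j!)^2\rho(t)^{j-1},\qquad\sigma=\Lambda^{-1/2}+\theta^{1/2}(1+\rho_1^{-1}).$$

Measuring $F^{(j)}$ as a $j$-linear map into $L^\infty$, define

$$[F]_q=\sup_{j\ge1,\ t\in I,\ \mu}\frac{\|F^{(j)}(t,\cdot,\mu)\|}{j^q\,\omega_j(t)},\qquad\|F\|_q=\sup|F|+[F]_q.$$

With $e_i=(i-2)^+/2$, let

$$N_{l,q}(F)=[F]_q+\sum_{i=1}^l\|\nabla^iF\|_{q+e_i},\qquad\bar N_{l,q}(F)=\sup|F|+N_{l,q}(F).$$

We use two elementary inequalities:

$$\sum_{a=1}^{j-1}\binom ja^{-1}a^p(j-a)^q\le K_{p,q}\,j^{(p\vee q)-1},\qquad r!\sum_{\substack{j_1+\dots+j_r=j\\ j_i\ge1}}\ \prod_i j_i!\le K^rj!.\tag{4.1}$$

They are proved in Appendix A1, together with the next lemma.

**Lemma 4.1.** *Let $p,q\in[-1,3]$, and write $D_q(F)=\sum_{i=1}^3\|\nabla^iF\|_{q+1}$. The following hold with $K$ depending only on the dimensions.*

*(a) $\|FH\|_{p\vee q}\le\|F\|_p\|H\|_q+K\rho_1^{-1}[F]_p[H]_q$.*

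*(b) If $\Gamma$ satisfies (2.1), $[F]_{-1}\le\alpha$ and $\rho_1\ge K\alpha L$, then $[\Gamma(F)]_{-1}\le KC\alpha L$.*

*(c) $[\langle\mu,F\rangle]_q\le[F]_q+K(1+\rho_1^{-1})D_q(F)$.*

*(d) $\bar N_{2,q+2}(\partial_\mu\langle\mu,F\rangle)\le K(1+\rho_1)\big([F]_q+D_q(F)\big)$.*

### 4.2. The linear estimate

Let $b$ be a 3-smooth drift on $I$ with $N_{3,0}(b)\le\alpha$. Let $(l,q)$ be $(4,-1)$ or $(3,0)$. Along the flow of $b$, define

$$F(t,x,\mu)=\mathbb E\Big[F(t_1,X_{t_1},\mu_{t_1})+\int_t^{t_1}\big(h+\langle\mu_s,H\rangle\big)(s,X_s,\mu_s)\,ds\Big].\tag{4.2}$$

Here $F(t_1)$ is $l$-smooth, $h$ is $(l-1)$-smooth and $H$ is 3-smooth. Put $\mathcal N_q(h,H)=N_{l-1,q+1}(h)+N_{3,q}(H)$, and define $\bar{\mathcal N}_q$ in the same way from $\bar N$. Hats denote a second set of such data, and $\Delta F=\hat F-F$, and so on.

**Lemma 4.2.** *There are an absolute constant $K_0\ge1$ and constants $K,\sigma_0>0$, depending only on $\alpha$ and $n$, such that the following holds for $\sigma\le\sigma_0$. The function $F$ is $l$-smooth, and*

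$$N_{l,q}(F)\le K_0N_{l,q}(F(t_1))+K\sigma\,\mathcal N_q(h,H).\tag{4.3}$$

*If $\Delta F(t_1)=0$, then*

$$\bar N_{l,q+1}(\Delta F)\le K\sigma\big\{\bar{\mathcal N}_{q+1}(\Delta h,\Delta H)+(1+\rho_1)\bar N_{3,1}(\Delta b)N_{l,q}(F)\big\}.\tag{4.4}$$

*If $F$ is linear in $(x,\bar\mu)$, then*

$$\bar N_{l,q}(\Delta F)\le K_0\bar N_{l,q}(\Delta F(t_1))+K\sigma\big\{\bar{\mathcal N}_q(\Delta h,\Delta H)+\bar N_{3,0}(\Delta b)N_{l,q}(F)\big\}.\tag{4.5}$$

*Proof.* **Step 1: a frozen flow.** Let $P_{t,s}$ be the transition operator of $dX=c(s,X)ds+dW$, where $c$ is continuous and $|c|_3\le\alpha$. Appendix A2 proves the smoothness of $F$ and the following two facts. First, for $\tau=s-t$,

$$
\begin{gathered}
|P_{t,s}\varphi|_i\le e^{K\tau}|\varphi|_i\quad(i\le3),\qquad|P_{t,s}\varphi|_4\le(1+K\sqrt\tau)|\varphi|_4,\\
|P_{t,s}\varphi|_l\le K\tau^{-1/2}|\varphi|_{l-1}\quad(l=3,4).
\end{gathered}\tag{4.6}
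$$

Second, with $\mathcal D(\beta,F)=\beta\cdot\nabla F-F^{(1)}[\operatorname{div}(\beta\mu)]$,

$$
F(t,\cdot,\mu)=P_{t,t_1}F(t_1,\cdot,\mu P_{t,t_1})+\int_t^{t_1}P_{t,s}\big\{h+\langle\cdot,H\rangle+\mathcal D(b-c,F)\big\}(s,\cdot,\mu P_{t,s})\,ds.\tag{4.7}
$$

Fix $(t,\mu^*)$ and take $c(s,\cdot)=b(s,\cdot,\mu^*_s)$. Then $\mu\mapsto\mu P_{t,s}$ is affine, and $\beta=b-c$ vanishes at $\mu=\mu^*$. By (4.6) and duality, for $\|\nu\|_E\le1$,

$$
\|\nu P_{t,s}\|_E\le e^{K\tau},\quad\|\operatorname{div}(\beta\mu)\|_E\le\|\beta\|_\infty,\quad\|\operatorname{div}(\beta\,\nu P_{t,s})\|_E\le K\tau^{-1/2}\|\beta\|_{W^{2,\infty}}.
$$

**Step 2: differentiation.** Differentiate (4.7) $j\ge1$ times at $\mu^*$. This is first done in directions from $\mathcal P-\mu^*$, and extends to all directions by multilinearity. At least one derivative must fall on $\beta$, so $F^{(j+1)}$ does not occur.

Let $N$ be $N_{l,q}(F)$ with the suprema restricted to orders $j\le j_0$. It is finite. Write $q_i=q+e_i$ and $\mathcal N=\mathcal N_q(h,H)$. Up to the common factor $Ke^{Kj\tau}\omega_j(s)$, the $i$-th space derivatives of the terms in braces have the following bounds for unit directions.

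1. For $i<l$, the sources give $\mathcal N\big(j^{q_i+1}+(1+\rho_1^{-1})j^{q_i}\big)$, by Lemma 4.1(c).

2. For $i<l$, the term $\beta\cdot\nabla F$ gives $N(j^{q_i+1}+\rho_1^{-1}j^{q_i})$. This follows from Leibniz's rule, (4.1) and $\max(e_i,q+e_{i+1})\le q_i+1$.

3. In $F^{(1)}[\operatorname{div}(\beta\mu)]$, consider the terms where the last factor $\mu$ is not differentiated. With $a$ derivatives on $\beta$, they give
$$N\sum_{a=1}^j\binom ja^{-1}(j-a+1)^{q_i+2}\le KNj^{q_i+1}.$$

4. For $i\le l$, the terms where that factor is differentiated give
$$N\rho_1^{-1}\tau^{-1/2}\sum_{a=1}^{j-1}\binom ja^{-1}(j-a)^{q_i+1}\le KN\rho_1^{-1}\tau^{-1/2}j^{q_i}.$$

**Step 3: integration in time.** For large $\Lambda$,

$$e^{Kj\tau}\omega_j(s)\le2e^{-\Lambda j\tau/4}\omega_j(t).$$

For $j=1$ this uses $\Lambda\theta\le1$. Integrating the exponential gains $K(\Lambda j)^{-1}$, and integrating it against $\tau^{-1/2}$ gains $K(\Lambda j)^{-1/2}$.

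For $i=l$, apply the smoothing estimate in (4.6) to terms 1–3, and note that $q_l=q_{l-1}+\frac12$. Term 4 needs no smoothing. Thus, for every $i\le l$, the terms with the higher power of $j$ contribute at most $K\Lambda^{-1/2}(N+\mathcal N)j^{q_i}\omega_j(t)$. The others contribute at most $K\theta^{1/2}(1+\rho_1^{-1})(N+\mathcal N)j^{q_i}\omega_j(t)$.

The terminal term and the case $j=0$ follow directly from (4.6). Hence

$$N\le\tfrac12K_0N_{l,q}(F(t_1))+K\sigma(N+\mathcal N).$$

Absorbing $N$ and letting $j_0\to\infty$ proves (4.3).

**Step 4: differences.** Freeze the flow of $\hat b$ and subtract the two identities (4.7). The result is (4.7) for $\Delta F$ with drift $\hat b$, plus the source $\mathcal D(\Delta b,F)$.

For this source, the bounds in 2–4 acquire at most a factor $j\bar N_{3,1}(\Delta b)$. There are also terms with no measure derivative on $\Delta b$. In 2, 3 and 4 respectively, they are of size

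$$j^{q+e_{i+1}},\qquad\rho_1j^{q_i+2},\qquad\tau^{-1/2}j^{q_i+1},$$

times $\bar N_{3,1}(\Delta b)N_{l,q}(F)$. Step 3 with $q+1$ in place of $q$ gives (4.4).

If $F$ is linear, these additional terms vanish for $j\ge1$, except the last one when $j=1$. Measuring $\Delta b$ in $\bar N_{3,0}$, we then lose no power of $j$. This gives (4.5). ∎

### 4.3. Proof of Theorem 2.2

First drop the perturbations. For a linear feedback, $\nabla m^r$ does not depend on $(x,\mu)$, so $\partial_\mu\mathcal S=0$. Equation (3.1) with $\psi=-B^\top U$ is then solved by

$$U^0=\Pi_1(t)(x-\bar\mu)+\Pi_2(t)\bar\mu,$$

where $\Pi_1,\Pi_2$ solve the standard Riccati equations for $(A,B)$ and $(A+\tilde A,B)$. These are solvable for small $T$, and for every $T$ in case (ii). A superscript $0$ refers to this solution.

Suppose that $U(t_1)$ and $m^r(t_1)$, $r\ge t_1$, are given. For a 3-smooth $U$ on $I$, put $\psi=-B^\top U$. Compute $m^r$ from (4.2) with zero sources, using the terminal value $x$ at time $r$ when $r<t_1$. This determines $\mathcal S$. Let $\mathcal TU$ be given by (4.2) with the prescribed terminal value and

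$$h=A^\top U+\partial_\mu(\mathcal Q-\mathcal S),\qquad H=\tilde A^\top U.$$

By Proposition 3.1 and the flow property, fixed points with finite $N_{3,0}$ on consecutive intervals define a Gevrey equilibrium.

**Step 1: bounds for $\mathcal S$.** Suppose that $N_{4,-1}(m^r)$ and $[y^r]_{-1}$ are bounded uniformly in $r$. Suppose also that Lemma 4.1(b) applies to the derivatives of the perturbations up to order five, which satisfy (2.1) with $2L$ in place of $L$ and another $C$.

The function $\nabla^i\Sigma$ is a polynomial in $\nabla m^r,\dots,\nabla^{i+1}m^r$ and in derivatives of the costs at $(m^r,y^r)$. Lemma 4.1(a),(b) therefore bound $[\Sigma]_{-1}$ and $\|\nabla^i\Sigma\|_0$ for $i\le3$. Part (d) with $q=-1$ gives

$$\bar N_{2,1}(\partial_\mu\mathcal S)\le K_1.\tag{4.8}$$

For two inputs, the mean value formula and parts (a)–(c) bound $[\Delta\Sigma]_0$ and $\|\nabla^i\Delta\Sigma\|_1$ by a multiple of $\bar N_{4,0}(\Delta m^r)$. Part (d) with $q=0$ gives

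$$\bar N_{2,2}(\partial_\mu\Delta\mathcal S)\le K_1\sup_r\bar N_{4,0}(\Delta m^r).\tag{4.9}$$

The constant $K_1$ may depend on $\rho_1$, but not on $\Lambda$ or $\theta$. Applying (4.4) first to $m^r$ and then to $\mathcal TU$, we obtain

$$\bar N_{3,1}(\mathcal T\hat U-\mathcal TU)\le K\sigma(1+\rho_1)(1+K_1)\,\bar N_{3,1}(\hat U-U).\tag{4.10}$$

Here $K$ depends on the matrices and on bounds for $N_{3,0}(U)$, $N_{3,0}(\hat U)$, $N_{3,0}(\mathcal TU)$ and $N_{4,-1}(m^r)$.

**Step 2: short horizons.** Take $t_1=\theta=T$, $\Lambda=1/T$ and $\rho_1\ge1$, so that $\sigma\le3\sqrt T$. By Lemma 4.1, $N_{3,0}(\partial_\mu\mathcal G)$ and $N_{3,0}(\partial_\mu\mathcal Q)$ are at most some $K_2$ for all large $\rho_1$.

Choose $\alpha_0$ larger than $K_0K_2+1$ and $N_{3,0}(U^0)$. Consider the 3-smooth $U$ such that $N_{3,0}(U)\le\alpha_0$ and $U-U^0$ is bounded. This set is complete for the metric given by $\bar N_{3,1}$.

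For small $T$, (4.3) gives $N_{4,-1}(m^r)\le K_0$, and Lemma 4.1(c) bounds $[y^r]_{-1}$ independently of $\rho_1\ge1$. Fix $\rho_1$ so large that Step 1 applies. After decreasing $T$, (4.3) and (4.8) give $N_{3,0}(\mathcal TU)\le\alpha_0$.

The flows of $b$ and $b^0$ stay a bounded distance apart, and the data differ from the quadratic data by bounded functions. Hence $\mathcal TU-U^0$ is bounded. By (4.10), $\mathcal T$ is a contraction for small $T$.

**Step 3: arbitrary horizons.** The functions $b^0,U^0,m^{r,0},y^{r,0}$ are linear in $(x,\bar\mu)$, so their seminorms do not depend on $\rho_1$. We stay within distance one of them. In this step $K$ depends only on $T$ and the LQ data.

We choose the parameters in the following order.

- Choose $\Lambda$ large and put $\rho_*=e^{-\Lambda T}$.
- Choose $\theta\le1/\Lambda$ with $T/\theta$ an integer and $\theta^{1/2}(1+\rho_*^{-1})\le\Lambda^{-1/2}$.
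- Choose $L$ so small that Lemma 4.1(b) applies whenever $\rho_1\ge\rho_*$.

On consecutive intervals of length $\theta$ we use $\rho(t)=\rho_*e^{\Lambda(T-t)}\le1$. Then $\sigma\le2\Lambda^{-1/2}$ on each of them. Constants $K'$ may also depend on these choices and on the functions $\Gamma$.

Suppose that $|\delta|\le\eta^2$, where $\eta$ is small. Suppose also that at time $t_1$, the functions $U$ and $m^r$ are within $\eta$ of their LQ values in $\bar N_{3,0}$ and $\bar N_{4,-1}$, respectively. On the ball $\bar N_{3,0}(U-U^0)\le2K_0\eta$, estimate (4.5) gives $\bar N_{4,-1}(m^r-m^{r,0})\le2K_0\eta$.

Both $\nabla m^{r,0}$ and the Hessians of the quadratic forms are independent of $(x,\mu)$. So in Step 1 the last term of Lemma 4.1(a) always carries an additional factor $O(\eta)$. Also, $y^r$ enters $\Sigma$ only through terms multiplied by $\delta$. Consequently

$$\bar N_{2,1}(\partial_\mu\mathcal S)\le K\eta+K'\eta^2,$$

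and (4.9) holds with $K_1=K+K'\eta$. Now (4.5) gives

$$\bar N_{3,0}(\mathcal TU-U^0)\le K_0\eta+K\sigma(\eta+K'\eta^2).$$

If $\Lambda$ was chosen large and $K'\eta\le1$, the ball is invariant and (4.10) makes $\mathcal T$ a contraction.

Each interval multiplies $\eta$ by at most $2K_0$, and the number of intervals does not depend on $\delta$. Starting at $T$ with $\eta=|\delta|^{1/2}$, we reach time $0$ when $\delta$ is small.

**Step 4: uniqueness.** Let $\hat\psi$ be another Gevrey equilibrium, and let $\hat U$ solve (3.1) for it. Along its trajectories, $\hat U-U^0$ solves a linear backward equation with bounded deterministic coefficients and bounded data. Hence $\hat U-U^0$ is bounded.

The two feedbacks agree at $T$. Let $[t_1,T]$ be the largest interval on which they agree, and suppose $t_1>0$. They have the same $U(t_1)$ and $m^r(t_1)$.

Take $\rho_1$ large, $\Lambda=1/\theta$, and then $\theta$ small. Estimate (4.3) bounds $\hat m^r$ on $I$. Applied to the Picard iterates of the linear equation (3.1) and to their differences, it shows that $\hat U$ is 3-smooth, with $N_{3,0}(\hat U)$ bounded independently of $\theta$.

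By Proposition 3.1, both $U$ and $\hat U$ are fixed points of $\mathcal T$. Thus (4.10) gives $\hat U=U$ on $I$, a contradiction. ∎

*Proof of Proposition 2.4.* In the first case the terminal cost is $\Theta(\mathbb EX_T)$ with $\Theta$ smooth and convex. By Jensen's inequality, the optimal control is the constant $v(t,\bar\mu)$ solving

$$v+\partial_1\Theta\big(\bar\mu+(T-t)Bv\big)=0.$$

This feedback is classical and constant along its own trajectories. It is therefore optimal from every initial pair, and so is an equilibrium.

In the second case the costs do not depend on $y$. Run Step 2 among functions independent of $\mu$. All seminorms $[\,\cdot\,]_q$ of $U$, $m^r$ and $\Sigma$ vanish, so only five derivatives of the costs are used. ∎

## 5. Nonexistence of Equilibrium Solutions: A Unique Continuation Approach

We need two lemmas on scalar equations. The first is a Carleman estimate with a source in divergence form; compare [6]. Its weight is linear, which will let the Hermite degree be absorbed into the large parameter. Norms in it are those of $L^2$.

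**Lemma 5.1.** *Let $\gamma(\tau,\eta)$ be positive and Lipschitz on a closed rectangle $\mathcal R$, with $\gamma_\tau\ge\gamma_0>0$ a.e. Fix a compact set in the interior of $\mathcal R$. There are $K,\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$, $v$ is Lipschitz and supported in that set, and*

$$(\partial_\tau+\Lambda)^2v-\gamma v_\eta=F_0+\partial_\tau F_1,$$

*then*

$$\Lambda\|v_\tau\|^2+\Lambda^3\|v\|^2\le K\big(\|F_0\|^2+\Lambda^2\|F_1\|^2\big).$$

*Proof.* First let $F_1=0$, and let $v$ be any compactly supported function with $v,v_{\tau\tau},v_\eta\in L^2$. Write $F_0=(v_{\tau\tau}+\Lambda^2v)+(2\Lambda v_\tau-\gamma v_\eta)$. Since $\int(v_{\tau\tau}+\Lambda^2v)v_\eta=0$, the cross term gives

$$\int\frac{F_0^2}\gamma\ge2\Lambda\int\frac1\gamma\,\partial_\tau(v_\tau^2+\Lambda^2v^2)=2\Lambda\int\frac{\gamma_\tau}{\gamma^2}(v_\tau^2+\Lambda^2v^2).$$

In general, let $v'$ solve $\gamma v'_\eta-v'_{\tau\tau}+\Lambda^2v'=-\partial_\tau F_1$ in $\mathcal R$, with zero data on the parabolic boundary. The energy estimate gives $\|v'_\tau\|+\Lambda\|v'\|\le K\|F_1\|$. Moreover,

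$$\big[(\partial_\tau+\Lambda)^2-\gamma\partial_\eta\big](v-v')=F_0-2\Lambda v'_\tau-2\Lambda^2v'.$$

Multiply $v-v'$ by a fixed cutoff equal to one near the compact set. The product solves the equation with a source of norm at most $K(\|F_0\|+\Lambda\|F_1\|)$. By parabolic $L^2$ regularity, the first case applies to it. Adding the bound on $v'$ finishes the proof. ∎

The second lemma is a case of the Gevrey regularity of parabolic equations in their time variable; see [7]. Here that variable is $\eta$. Appendix A3 gives a proof.

**Lemma 5.2.** *Let $\kappa>0$ be analytic near $(T,\eta_0)$. Let $R>0$ be Lipschitz near this point in $\{t\le T\}$, with*

$$R_{tt}=-\partial_\eta(\kappa/R),\qquad R(T,\cdot)=1.$$

*Then $R_t(T,\cdot)$ has Gevrey order two near $\eta_0$.*

*Proof of Theorem 2.3.* Sufficiency follows from Theorem 2.2(i). For necessity, let $\psi$ be a classical equilibrium and fix $\eta_0\in\mathbb R$. Since $\chi$ has compact support, it suffices to show that $\chi$ has Gevrey order two near $\eta_0$.

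**Step 1: two backward equations.** Let $a(t,\mu)$ be the first component of $y^T(t,\mu)$. For $\xi$ with law $\mu$, put

$$\mathsf u(t,\xi)=\psi(t,\xi,\mu),\qquad\mathsf p(t,\xi)=B^\top\partial_\mu a(t,\mu)(\xi).$$

The derivative of $\mathsf u$ in the direction $B\zeta$ is

$$\mathsf M\zeta=\psi_{x_1}(t,\xi,\mu)\,\zeta+\tilde{\mathbb E}\big[B^\top\partial_\mu\psi(t,\xi,\mu)(\tilde\xi)\,\tilde\zeta\big],\tag{5.1}$$

where tildes denote an independent copy. By Proposition 3.1, $\mathsf u=-B^\top DV$. Hence $\mathsf M$ is symmetric on $L^2$.

The second coordinate is uncontrolled, so $\mathcal S=\frac12-\frac{9\delta}2\langle\mu,\cos(3x_2+a)\rangle$. Thus $B^\top\partial_\mu\mathcal S=\kappa\,\mathsf p$, where $\kappa=\frac{9\delta}2\langle\mu,\sin(3x_2+a)\rangle$. Along closed-loop trajectories,

$$
\mathsf u(t,\xi)=\mathbb E_t\Big[\mathsf u(s,X_s)+\int_t^s\kappa\,\mathsf p\,dr\Big],\qquad
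\mathsf p(t,\xi)=\mathbb E_t\Big[\mathsf p(s,X_s)+\int_t^s\mathsf M\mathsf p\,dr\Big].\tag{5.2}
$$

The first equation comes from (3.1). The second is the adjoint of the variational equation $\dot\zeta=\mathsf M\zeta$, with $\mathsf p(T,\cdot)=1$.

Since $\mathsf M$ is bounded on $L^\infty$, $\mathsf p$ is bounded. Gronwall's inequality then shows that $\mathsf p(t,\cdot)$ is Lipschitz on $L^2$, uniformly in $t$.

**Step 2: a Gaussian family.** Let $Z_t=Z_0+W_t$, where $Z_0\sim N(0,4I)$ is $\mathcal F_0$-measurable. Put $\vartheta=t+4$ and

$$\xi_{t,y}=Z_t+\big(y,\ \tfrac13(\tfrac\pi2-\eta_0)\big).$$

On this family,

$$\kappa=\kappa(t,a)=\tfrac{9\delta}2e^{-9\vartheta/2}\cos(a-\eta_0).$$

Let $\bar u(t,y)=\mathbb E\mathsf u(t,\xi_{t,y})$. Its derivative $\bar u_y=\mathbb E[\mathsf M1]$ is continuous, bounded and Lipschitz in $y$. At the terminal time,

$$\mathsf u(T,\xi_{T,y})=\bar u(T,y)=-y-\chi'(y)+\tfrac29\kappa(T,y).\tag{5.3}$$

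Solve $Y_t=\bar u(t,Y)$ with $Y(T,\eta)=\eta$, and put $R=Y_\eta$. Then $R$ is positive and Lipschitz, and $R_t=\bar u_yR$.

From now on, evaluate everything at $(t,\xi_{t,Y(t,\eta)})$. Set

$$w=\mathsf u-\bar u,\qquad\bar p=\mathbb E\mathsf p,\qquad q=\mathsf p-\bar p.$$

At $t=T$ we have $w=q=0$, $\bar p=R=1$ and $a=\eta$.

**Step 3: the Hermite system.** The variables $w,q$ are functions of $Z_t$. Expand them in the orthonormal Hermite polynomials $H_k(t)$ of $Z_t/\sqrt\vartheta$, for $k\in\mathbb N_0^2$. These satisfy

$$\mathbb E_tH_k(t+\varepsilon)=(1+\varepsilon/\vartheta)^{-|k|/2}H_k(t).$$

Start the closed-loop system at $(t,\xi_{t,Y(t,\eta)})$. At time $t+\varepsilon$ it equals $\xi_{t+\varepsilon,Y(t+\varepsilon,\eta)}+\varepsilon Bw+o(\varepsilon)$ in $L^2$. In (5.2), this displacement changes $\mathsf u$ by $\varepsilon\mathsf Mw+o(\varepsilon)$. It changes $\mathsf p$ and $a$ by at most $K\varepsilon\|w\|+o(\varepsilon)$, where $\|\cdot\|$ is now the norm of $L^2(\Omega)$. Also,

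$$\mathsf M\mathsf p=\bar pR^{-1}\partial_\eta\mathsf u+\mathsf Mq.$$

It follows that $a,\bar p$ and the coefficients $w_k,q_k$ have locally bounded right Dini derivatives in $t$. Hence they are locally Lipschitz in $(t,\eta)$.

Put $\tau=\log\frac{T+4}{t+4}$ and $L_k=\partial_\tau+|k|/2$. Letting $\varepsilon\to0$, and using Fatou's lemma for the remainder, we obtain a.e., for $k\ne0$,

$$L_kw_k=\vartheta\kappa\,q_k+f_k,\qquad L_kq_k=\vartheta\bar pR^{-1}\partial_\eta w_k+g_k.\tag{5.4}$$

Here $f=\vartheta\mathsf Mw$ and $\|g\|_{\ell^2}\le K(\|w\|+\|q\|)$. In the same way,

$$-\partial_t\bar p=\bar p\,\bar u_y+O(\|w\|+\|q\|),\qquad\partial_ta=O(\|w\|).$$

The sum $\sum(1+|k|)^2w_k^2$ is equivalent to the square of the Gaussian $H^2$ norm of $w$, and is locally bounded. By (5.1) and Definition 2.1, $\mathsf M$ is bounded on both $L^2$ and this $H^2$. Therefore, uniformly in $\lambda\ge1$,

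$$\sum_k(\lambda+|k|/2)^2f_k^2\le K\sum_k(\lambda+|k|/2)^2w_k^2.\tag{5.5}$$

Near $(T,\eta_0)$ we have $\kappa>0$. Eliminating $q$ from (5.4) gives

$$L_k^2w_k-\gamma\,\partial_\eta w_k=L_kf_k+\tilde g_k,\qquad\gamma=\vartheta^2\kappa\,\bar p/R,\tag{5.6}$$

where $\sum\tilde g_k^2\le K\sum\big(w_k^2+(L_kw_k)^2\big)$. The function $\gamma$ is Lipschitz, and

$$-\partial_t\log\gamma=-\frac2\vartheta+\frac92+2\bar u_y+O(\|w\|+\|q\|).$$

By (5.3), $\bar u_y(T,\eta_0)=-1-\chi''(\eta_0)\ge-\frac32$. Since $\vartheta\ge4$, the right side is at least $\frac12$ near $(T,\eta_0)$. Thus $\gamma_\tau\ge\gamma_0>0$ there.

**Step 4: the fluctuations vanish.** For $\tau<0$, extend $w,q,f,\tilde g$ by zero and set $\gamma(\tau,\eta)=e^\tau\gamma(0,\eta)$. Equation (5.6) still holds in distributions, because $w$ and $q$ vanish at $\tau=0$.

Put $\phi=\tau+(\eta-\eta_0)^2$. For small $r>0$, let $c$ be a smooth function of $\phi$ that equals one for $\phi\le2r$ and zero for $\phi\ge3r$. Define

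$$v_k=e^{-\lambda\phi}c\,w_k,\qquad\Lambda_k=\lambda+|k|/2.$$

Then

$$(\partial_\tau+\Lambda_k)^2v_k-\gamma\,\partial_\eta v_k=(\partial_\tau+\Lambda_k)(e^{-\lambda\phi}cf_k)+e^{-\lambda\phi}(c\,\tilde g_k+z_k)+\lambda\gamma\phi_\eta v_k,$$

where $z_k=2c_\tau L_kw_k+(c_{\tau\tau}-\gamma c_\eta)w_k-c_\tau f_k$. The sequence $(z_k)$ is bounded in $\ell^2$ and supported in $\{\phi\ge2r\}$.

Let

$$\mathcal I=\sum_{k\ne0}\iint\big((\partial_\tau v_k)^2+\Lambda_k^2v_k^2\big)\,d\tau\,d\eta.$$

It is finite by (5.4) and the $H^2$ bound. Apply Lemma 5.1 to each $v_k$ with $\Lambda=\Lambda_k$, and sum over $k$. By (5.5) and the bound on $\tilde g$,

$$\lambda\,\mathcal I\le K\mathcal I+Ke^{-4\lambda r}.$$

For large $\lambda$ this gives $\iint_{\{\phi<r\}}\|w\|^2\le Ke^{-2\lambda r}$. Letting $\lambda\to\infty$ shows that $w=0$ near $(T,\eta_0)$.

**Step 5: conclusion.** Since $w=0$, the paths $t\mapsto\xi_{t,Y(t,\eta)}$ are closed-loop trajectories near $T$. Hence $a=\eta$, and differentiation in $\eta$ gives $\bar pR=1$. Taking expectations in the first equation of (5.2), we find

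$$Y_{tt}=-\kappa(t,\eta)/R.$$

Differentiating in $\eta$ shows that Lemma 5.2 applies. By (5.3),

$$R_t(T,\eta)=-1-\chi''(\eta)+\tfrac29\kappa_\eta(T,\eta).$$

Thus $\chi$ has Gevrey order two near $\eta_0$. ∎

## 6. Conclusions

In the LQ theory of [14], the expectation operator plays no part in time-inconsistency. For nonlinear costs it can decide whether a classical equilibrium exists. Gevrey order two suffices for (1.1)–(1.2) on short horizons, and no larger Gevrey order suffices in general.

The results have the following limits.

- The noise is additive, and the control acts only on the drift.
- Uniqueness is proved among Gevrey feedbacks.
- Nonexistence is proved among classical feedbacks. Merely Lipschitz or discontinuous feedbacks are not covered.
- Necessity is proved for the family (2.3). The argument uses $\gamma_\tau>0$, and we do not know what happens when this sign is reversed.

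## Appendix

### A1. Proofs of (4.1) and Lemma 4.1

For $a\le j/2$ we have $\binom ja\ge(j/a)2^{a-1}$. This bound and symmetry give the first inequality in (4.1). In particular,

$$\sum_{a=1}^Ma!\,(M+1-a)!\le K\,M!.$$

Induction on $r$ then gives $\sum\prod j_i!\le K^r(j-r+1)!$. Since $r!\,(j-r+1)!\le j!$, the second inequality follows.

Part (a) follows from Leibniz's rule, (4.1) and the identity

$$\binom ja\omega_a\omega_{j-a}=\rho^{-1}\binom ja^{-1}\omega_j,\qquad0<a<j.$$

For (b), use Faà di Bruno's formula, the bound $\prod j_i\ge j/r$ and (4.1):

$$\|\Gamma(F)^{(j)}\|\le j!\sum_{r=1}^jCL^rr!\sum_{j_1+\dots+j_r=j}\prod_i\frac{\alpha\rho^{j_i-1}j_i!}{j_i}\le\frac{C(j!)^2}j\sum_{r=1}^jr(K\alpha L)^r\rho^{j-r}.$$

When $\rho_1$ is a large multiple of $\alpha L$, the last sum is at most $K\alpha L\rho^{j-1}$.

Finally,

$$\|\langle\mu,F\rangle^{(j)}\|\le\|F^{(j)}\|+j\,|F^{(j-1)}|_3,\qquad\omega_j=\rho j^2\omega_{j-1}\quad(j\ge2).$$

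This gives (c). At order $j+1$, together with (2.2), it gives (d). ∎

### A2. The facts used in Lemma 4.2

**Proof of (4.6).** By mollification, assume that $c$ and $\varphi$ are smooth. The stochastic flow satisfies $|\nabla X|\le e^{K\tau}$ and $|\nabla^2X|+|\nabla^3X|\le K\tau$. This gives the first estimate.

Differentiating the Kolmogorov equation gives

$$\nabla^{l-1}P_{t,s}\varphi=P_{t,s}\nabla^{l-1}\varphi+\int_t^sP_{t,r}g_r\,dr,\qquad\|g_r\|_\infty\le K|\varphi|_{l-1}.$$

The other two estimates follow from $\|\nabla P_{t,s}g\|_\infty\le e^{K\tau}\|\nabla g\|_\infty$ and Bismut's bound $\|\nabla P_{t,s}g\|_\infty\le K\tau^{-1/2}\|g\|_\infty$.

**Smoothness of $F$.** Write $P^c$ for the transition operator with drift $c$. For $\beta$ bounded in $W^{3,\infty}$, iterate the identity

$$P^{c+\beta}_{t,s}=P^c_{t,s}+\int_t^sP^c_{t,r}\,\beta\cdot\nabla P^{c+\beta}_{r,s}\,dr.$$

Each factor $\beta\cdot\nabla$ loses one derivative, which (4.6) restores with an integrable singularity. The resulting power series in $\beta$ converges.

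Thus, for $l=3,4$, the map $c\mapsto P^c_{t,s}\varphi$ has derivatives of all orders in $W^{l,\infty}$. They are bounded by multiples of $|\varphi|_{l-1}$, uniformly when $|c|_3$ is bounded. The first derivative has supremum norm at most $K\theta\|\beta\|_\infty|\varphi|_1$.

The closed-loop drift from $(t,\mu)$ is the fixed point of

$$c\mapsto\big(b(s,\cdot,\mu P^c_{t,s})\big)_{s\in[t,t_1]}.$$

This map has bounded derivatives of all orders in $(\mu,c)$. Its derivative in $c$ has norm at most $K\theta<\frac12$. Implicit differentiation shows that the fixed point has bounded derivatives of all orders in $\mu$. The argument uses only Taylor's formula on segments, so it applies on the convex set $\mathcal P$.

Substitution into (4.2) shows that $F$ is $l$-smooth. Its joint continuity follows from stability of the SDE.

**Proof of (4.7).** Let $X'$ and $X''$ have drift $c$, starting at time $t$ from $x$ and from the law $\mu$, respectively. Put $\lambda_s=\operatorname{Law}(X''_s)=\mu P_{t,s}$ and $\beta=b(s,\cdot,\lambda_s)-c(s,\cdot)$.

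Switching to the drift $b$ on $[s,s+\varepsilon]$ displaces these processes by $\varepsilon\beta(X'_s)+o(\varepsilon)$ and $\varepsilon\beta(X''_s)+o(\varepsilon)$ in $L^2$. By the flow property of (4.2) and Taylor's formula, the continuous function $s\mapsto\mathbb EF(s,X'_s,\lambda_s)$ has right derivative

$$-\mathbb E\big\{h+\langle\lambda_s,H\rangle+\mathcal D(\beta,F)\big\}(s,X'_s,\lambda_s).$$

This derivative is continuous in $s$, and integration gives (4.7). ∎

### A3. Proof of Lemma 5.2

The equation reads $(\kappa/R^2)R_\eta-R_{tt}=\kappa_\eta/R$. It is uniformly parabolic with Lipschitz coefficients. Repeated use of the local Schauder estimates [8, Chapter IV] shows that $R$ is smooth up to $t=T$.

Fix a small $r>0$. For $0<d\le r/2$, let

$$\mathcal R_d=(T-r+d,T)\times(\eta_0-r+d,\eta_0+r-d).$$

Let $\|v\|_d$ be the sum of the $L^2(\mathcal R_d)$ norms of $v,v_\eta,v_{tt}$. This norm controls $\|v\|_{L^\infty}$ and $\|v_t\|_{L^4}$, so it is an algebra norm up to a uniform constant. It also controls the $L^2$ norm of $v_t(T,\cdot)$.

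Put $M_j(d)=\|\partial_\eta^jR\|_d$. We show that, for suitable $\alpha$ and $H$,

$$M_j(d)\le\alpha(H/d^2)^{j-1}(j!)^2,\qquad j\ge1.\tag{A.1}$$

Choose $\alpha$ to bound the norms of $1$ and $R_\eta$. This settles $j=1$.

Let $j\ge2$, and assume (A.1) for all smaller indices and all $d$. Write $\beta(t,\eta,R)=-\kappa/R$ and $v=\partial_\eta^jR$. Faà di Bruno's formula for the inner function $(\eta,R)$ gives

$$\partial_\eta^j\big[\beta(t,\eta,R)\big]=\beta_Rv+E_j,$$

where $E_j$ collects the terms with at least two inner factors. Hence $v_{tt}=\partial_\eta(\beta_Rv+E_j)$ and $v(T,\cdot)=0$.

The local $L^2$ estimate for this Dirichlet problem [8, Chapter IV] gives, for $d'<d$,

$$M_j(d)\le K\big(\|E_j\|_{d'}+(d-d')^{-2}M_{j-1}(d')\big),$$

with $K$ independent of $j,d,d'$. Analyticity of $\beta$, the induction hypothesis and (4.1) give, for large $H$,

$$\|E_j\|_{d'}\le K(j!)^2\sum_{i=2}^j(K\alpha)^i(H/d'^2)^{j-i}\le K(H/d'^2)^{j-2}(j!)^2.$$

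Take $d'=(1-1/j)d$. Then $(d/d')^{2(j-2)}\le e^2$ and $(d-d')^{-2}=j^2/d^2$. Therefore

$$M_j(d)\le(K/H)(H/d^2)^{j-1}(j!)^2.$$

This proves (A.1) when $H$ is large. The trace bound and the one-dimensional Sobolev inequality complete the proof. ∎

## References

1. E. Bayraktar, Z. Wang, X. Yu and K. Zhang, *Equilibrium for time-inconsistent mean field games: a systematic analysis by entropy regularization*, arXiv:2605.14363.
2. T. Björk, M. Khapko and A. Murgoci, *On time-inconsistent stochastic control in continuous time*, Finance Stoch. 21 (2017), 331–360.
3. R. Buckdahn, J. Li, S. Peng and C. Rainer, *Mean-field stochastic differential equations and associated PDEs*, Ann. Probab. 45 (2017), 824–878.
4. P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*, Princeton University Press, 2019.
5. I. Ekeland and A. Lazrak, *Being serious about non-commitment: subgame perfect equilibrium in continuous time*, arXiv:math/0604264.
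6. O. Imanuvilov and M. Yamamoto, *Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations*, Publ. RIMS 39 (2003), 227–274.
7. D. Kinderlehrer and L. Nirenberg, *Analyticity at the boundary of solutions of nonlinear second-order parabolic equations*, Comm. Pure Appl. Math. 31 (1978), 283–338.
8. O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.
9. Q. Lei and C. S. Pun, *Nonlocal fully nonlinear parabolic differential equations arising in time-inconsistent problems*, J. Differential Equations 358 (2023), 339–385.
10. J. Leray and Y. Ohya, *Équations et systèmes non-linéaires, hyperboliques non-stricts*, Math. Ann. 170 (1967), 167–205.
11. Z. Liang, X. Yu and K. Zhang, *On time-inconsistent extended mean-field control problems with common noise*, arXiv:2409.07219.
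12. H. Mei and C. Zhu, *Closed-loop equilibrium for time-inconsistent McKean–Vlasov controlled problem*, arXiv:2002.06952.
13. R. H. Strotz, *Myopia and inconsistency in dynamic utility maximization*, Rev. Econ. Stud. 23 (1955), 165–180.
14. H. Wang and J. Yong, *Mean-field stochastic linear-quadratic optimal controls: roles of expectation and conditional expectation operators*, arXiv preprint, July 2025.
15. J. Yong, *Time-inconsistent optimal control problems and the equilibrium HJB equation*, Math. Control Relat. Fields 2 (2012), 271–329.
16. J. Yong, *Linear-quadratic optimal control problems for mean-field stochastic differential equations*, SIAM J. Control Optim. 51 (2013), 2809–2838.
17. J. Yong, *Linear-quadratic optimal control problems for mean-field stochastic differential equations: time-consistent solutions*, Trans. Amer. Math. Soc. 369 (2017), 5467–5523.
18. *Global well-posedness of fully nonlinear equilibrium HJB equations*, arXiv:2612.24784.
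19. *Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations*, arXiv:2612.35173.
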